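# A sharp comparison of one-stage and two-stage viscosity forward-backward schemes with power-law weights and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ungchittrakool and Artsawang added a second forward-backward step to the inertial viscosity splitting scheme and observed faster convergence in experiments. We determine how far this step can change the order of convergence on a fixed monotone inclusion. We assume a constant step size, slowly varying relaxation weights, inertial displacements $O(\gamma_k^2)$, and viscosity weights $\gamma_k\approx ak^{-s}$. Here either $0<s<1$, or $s=1$ and $a(1-c)>1$, where $c$ is the contraction constant. Two orders in $[0,1]$, measured in powers of $\gamma_k$, occur together for the two schemes exactly when each is at least $\varphi$ of the other, where $\varphi(p)=\min\{p,\frac12,\frac14(3p+\frac1s-1)\}$. The last term is omitted if $s=1$ or the schemes have the same effective step. We also construct a smooth convex function on $\mathbb R^3$ with quadratic growth on which the one-stage scheme attains error $\Theta(1/k)$, whereas no parameters allowed by the two-stage convergence theorem give $O(k^{-\varrho})$ for any $\varrho>1/2$.

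**Keywords:** viscosity method; forward-backward algorithm; Ishikawa iteration; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K05, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be $\mu$-inverse strongly monotone, and let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We assume that the inclusion
$$0\in Ax+Bx \tag{1.1}$$
has a nonempty solution set $\Omega$. The forward-backward method [1] iterates $\Gamma_\lambda=(Id+\lambda B)^{-1}(Id-\lambda A)$. Moudafi's viscosity technique [2] mixes in a contraction $f$ with constant $c\in(0,1)$, in order to select the unique point $\overline x=\mathbf{proj}_\Omega f(\overline x)$. Kitkuan et al. [3] combined these ideas with inertia in the *one-stage scheme*
$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)\Gamma_{\lambda_k}w_k.\end{cases}\tag{1.2}$$

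Using the Ishikawa-type [4] construction of [5], Ungchittrakool and Artsawang [6] proposed the *two-stage scheme*
$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ z_k=\alpha_kw_k+(1-\alpha_k)\Gamma_{\lambda_k}w_k,\\ y_k=\beta_kw_k+(1-\beta_k)\Gamma_{\lambda_k}z_k,\\ x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k,\end{cases}\tag{1.3}$$
where $\alpha_k,\beta_k,\gamma_k\in[0,1]$ and $0\le\theta_k\le\theta<1$. They proved strong convergence to $\overline x$ under four conditions:

(i) $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$;

(ii) $\theta_k\|x_k-x_{k-1}\|=o(\gamma_k)$;

(iii) $0<\liminf\lambda_k\le\limsup\lambda_k<2\mu$;

(iv) $\liminf(1-\alpha_k)(1-\beta_k)>0$.

Their theorem gives no rate, but (1.3) stops after fewer iterations than (1.2) in every test of [6, Table 1]. A natural improvement would say that (1.3) converges at least as fast as (1.2) on each problem.

Some earlier results point in this direction. For continuous nondecreasing maps of an interval, Ishikawa's iteration is at least as fast as Mann's [7, 8], and for several classes of maps the two converge or diverge together [9]. For anchored iterations, worst-case residual bounds of order $1/k$ and minimax-optimal methods are known [10–13]. Such bounds do not compare the distances of two schemes to $\overline x$ on the same problem. To our knowledge, no sharp comparison of that kind has been given for (1.2) and (1.3).

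We show that the natural improvement is false, and we find its exact replacement for regular parameters with $\gamma_k\approx ak^{-s}$, where $s<1$ or $a(1-c)>1$. Above order $1/2$, the orders of the two schemes are independent. If one order is below $1/2$, they agree when $s\le2/3$ or $s=1$. For $2/3<s<1$, a resonance can separate them by an amount that we compute exactly.

Comparison with a Tikhonov-regularized flow is a classical tool [14, 15], as is the construction of operators by monotone interpolation [16]. Our convex example is related in spirit to the fact that limit cycles of composed steps need not have a variational characterization [17].

**Remark 1.1.** Scheme (1.2) is the case $\alpha_k=1$, $\beta_k=0$ of (1.3), which (iv) excludes. Counting evaluations of $\Gamma_\lambda$ instead of iterations changes none of the orders below.

Section 2 contains the preliminary estimates. Section 3 gives the comparison theorem and its sharpness. Section 4 treats convex minimization, and Section 5 concludes.

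## 2. Preliminaries

We write $u\lesssim v$ if $u\le Cv$ for a constant $C>0$ and all large values of the index, and $u\asymp v$ if also $v\lesssim u$. A *run* is a sequence generated by (1.2) or (1.3) from arbitrary $x_0,x_1$.

**Theorem 2.1.** [6, Theorem 3.1], [3] *Every run of (1.3) satisfying (i)–(iv), and every run of (1.2) satisfying (i)–(iii), converges strongly to $\overline x$.*

**Definition 2.2.** A run is *standard* if $\lambda_k=\lambda\in(0,2\mu)$ and, for some $a>0$ and $s\in(0,1]$,
$$\gamma_k=ak^{-s}+O(k^{-2s}),\qquad \theta_k\|x_k-x_{k-1}\|=O(\gamma_k^2).$$
For a two-stage run we also require $|\alpha_{k+1}-\alpha_k|+|\beta_{k+1}-\beta_k|=O(k^{-2})$, with limits $\alpha,\beta<1$. For a one-stage run we put $(\alpha,\beta)=(1,0)$. The *effective step* is $m=(1-\beta)(2-\alpha)$, which equals $1$ for a one-stage run. The *order* of the run is
$$\sup\{p\in[0,1]:\|x_k-\overline x\|=O(\gamma_k^p)\}.$$

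Put $R=Id-\Gamma_\lambda$, $F=Id-f$, $\bar\alpha_k=1-\alpha_k$ and $\bar\beta_k=1-\beta_k$. The operator $F$ is $(1-c)$-strongly monotone. Since $\Gamma_\lambda$ is $\frac{2\mu}{4\mu-\lambda}$-averaged [18, Proposition 26.1],
$$\langle Rx-Ry,x-y\rangle\ge\nu\|Rx-Ry\|^2,\qquad \nu=1-\tfrac{\lambda}{4\mu}>\tfrac12.\tag{2.1}$$
A standard run satisfies $w_k=x_k+O(\gamma_k^2)$, $z_k=w_k-\bar\alpha_kRw_k$, and
$$y_k=w_k-\bar\beta_k(\bar\alpha_kRw_k+Rz_k),\qquad w_{k+1}=\gamma_kf(w_k)+(1-\gamma_k)y_k+O(\gamma_k^2).\tag{2.2}$$
The map $w_k\mapsto y_k$ is nonexpansive and fixes $\overline x$. If $f(\overline x)\ne\overline x$, then (2.2) rules out an error $o(\gamma_k)$. This is why orders are capped at $1$.

From now on, $\gamma=\gamma(t)=at^{-s}$ and $\sigma=1/s-1$. Thus $|\dot\gamma|\asymp\gamma^{2+\sigma}$ and $\ddot\gamma\asymp\gamma^{3+2\sigma}$. We use the following form of Chung's lemma [19].

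**Lemma 2.3.** *Let $u>0$ and $0<\kappa\le\kappa_k\le\kappa'$, and assume $s<1$ or $\kappa a>u$. Suppose that $e_{k+1}=(1-\kappa_k\gamma_k)e_k+d_k$. If $d_k\lesssim\gamma_k^{1+u}$, then $e_k\lesssim\gamma_k^u$. If $d_k\gtrsim\gamma_k^{1+u}$, then $e_k\gtrsim\gamma_k^u$. Likewise, a locally Lipschitz function with $\dot e\le-\kappa\gamma e+O(\gamma^{1+u})$ a.e. satisfies $e\lesssim\gamma^u$.*

*Proof.* The sequence $k^{-su}$ solves the recursion with $d_k\asymp\gamma_k^{1+u}$, and homogeneous solutions are $o(\gamma_k^u)$. Compare $e_k$ with a multiple of the former plus a homogeneous solution. The continuous case is the same. □

The next lemma and Section 3 use the assumption
$$s<1\quad\text{or}\quad a(1-c)>1.\tag{2.3}$$

**Lemma 2.4.** *Consider a standard run satisfying (2.3), and let $W$ be the piecewise affine curve with $W(k)=w_k$. Then $\|w_{k+1}-w_k\|+\|Rw_k\|=O(\gamma_k)$. There is a constant $C$ such that, for all large noninteger $t$ and all $y\in\mathcal H$,*
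$$\langle\dot W+mRy+\gamma Fy,\,W-y\rangle\le-\tfrac{1-c}2\gamma\|W-y\|^2+C\gamma^2.\tag{2.4}$$
*Every solution of*
$$\dot U=-mRU-\gamma FU\tag{2.5}$$
*satisfies $\|W-U\|=O(\gamma^{1/2})$. This improves to $O(\gamma^{2/3})$ if $s<1$, $\|RU\|=O(\gamma)$, and*
$$\|Rx-Ry\|^2\le C(\|Rx\|+\|Ry\|)^{1/3}\langle Rx-Ry,x-y\rangle\quad\text{for all }x,y.\tag{2.6}$$

*Proof.* The run is bounded by Theorem 2.1. Subtracting consecutive instances of (2.2) gives
$$\|w_{k+1}-w_k\|\le(1-(1-c)\gamma_k)\|w_k-w_{k-1}\|+O(\gamma_k^2).$$
Hence $w_{k+1}-w_k$ and $w_k-y_k$ are $O(\gamma_k)$. By (2.1), $\|Rw_k-Rz_k\|\le\bar\alpha_k\|Rw_k\|/\nu$. Therefore $\|w_k-y_k\|\ge\bar\beta_k(2-1/\nu)\|Rw_k\|$, and $Rw_k=O(\gamma_k)$.

On $(k,k+1)$, both $w_k$ and $z_k$ are within $O(\gamma)$ of $W$, and
$$\dot W=-(1-\beta)\big((1-\alpha)Rw_k+Rz_k\big)-\gamma FW+O(\gamma^2).$$
For $x\in\{w_k,z_k\}$, (2.1) gives
$$\langle Rx-Ry,W-y\rangle\ge\nu\|Rx-Ry\|^2-\|x-W\|\|Rx-Ry\|\ge-\frac{\|x-W\|^2}{4\nu}.$$
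Strong monotonicity of $F$ and Young's inequality now yield (2.4), with remainder $O(\gamma^2/\nu+\gamma^3)$. Take $y=U(t)$ and apply Lemma 2.3. Under the additional assumptions, $\nu$ can be replaced here by a multiple of $\gamma^{-1/3}$, so the remainder is $O(\gamma^{7/3})$. □

## 3. Main results

In this section, $m$ is the effective step of the two-stage scheme. For $p\in[0,1]$, define
$$\varphi(p)=\begin{cases}\min\{p,\frac12\},& s=1\text{ or }m=1,\\[2pt] \min\{p,\frac12,\frac{3p+\sigma}4\},&\text{otherwise.}\end{cases}$$
The third term is redundant when $s\le2/3$.

**Theorem 3.1.** *Assume (2.3). Consider a standard one-stage run and a standard two-stage run with the same $A,B,f,\lambda,a,s$. If either has error $O(\gamma_k^p)$, where $p\in[0,1]$, then the other has error $O(\gamma_k^{\varphi(p)})$.*

*Proof.* We may assume $p>0$ and $\overline x=0$. Put $v=f(0)$. Let $W$ and $m_1$ be the curve and effective step of the run with the known bound. Let $m_2$ belong to the other run, and let $U$ solve (2.5) with effective step $m_2$. The curve $Y(t)=U((m_1/m_2)^{1/s}t)$ satisfies
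$$\zeta\dot Y=-m_1RY-\gamma FY,\qquad\zeta=(m_2/m_1)^\sigma.\tag{3.1}$$
By Lemma 2.4, it suffices to prove $\|Y\|\lesssim\gamma^{\varphi(p)}$. If $\zeta=1$, that lemma gives $Y=W+O(\gamma^{1/2})$, which is enough. So assume $s<1$ and $m\neq1$.

Pairing (3.1) with $Y$ shows that $Y$ is bounded. Its derivative is locally Lipschitz, and monotonicity applied to difference quotients gives, almost everywhere,
$$\frac\zeta2\frac d{dt}\|\dot Y\|^2\le-(1-c)\gamma\|\dot Y\|^2-\dot\gamma\langle FY,\dot Y\rangle.\tag{3.2}$$
By Young's inequality and Lemma 2.3, the estimate
$$\|\dot Y\|\lesssim\gamma^{1+u}\tag{3.3}$$
holds with $u=\sigma$. Below, $\kappa$ denotes a small positive constant.

*Step 1: from velocity to position.* Let $V=\frac12\|W\|^2-\langle W,Y\rangle+\frac\zeta2\|Y\|^2$. For $y=Y(t)$, the left side of (2.4) equals $\dot V+(1-\zeta)\langle W,\dot Y\rangle$. Also,
$$\tfrac\zeta4\|Y\|^2-C\|W\|^2\le V\le C(\|W-Y\|^2+\|W\|^2).$$
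Thus (3.3) implies $\dot V\le-\kappa\gamma V+O(\gamma^{1+2p}+\gamma^{1+p+u}+\gamma^2)$, and so
$$\|Y\|\lesssim\gamma^{\min\{p,\,(p+u)/2,\,1/2\}}.\tag{3.4}$$
This finishes the proof if $\sigma\ge\min\{p,\frac12\}$. Otherwise put $u_*=\min\{\frac{p+\sigma}2,\frac12\}$, and suppose that (3.3) holds for some $u\in[\sigma,u_*]$. Then $\|W\|+\|Y\|\lesssim\gamma^u$. Put $e=\min\{p,2u\}$.

*Step 2: the component along $v$.* Fix $t$ and $y=Y(t)$. For $t'\in[t/2,2t]$, (3.1) gives
$$m_1Ry+\gamma(t')Fy=(\gamma(t)-\gamma(t'))v+O(\gamma(t)^{1+u}).$$
Hence (2.4) at time $t'$ yields
$$(\gamma(t')-\gamma(t))\langle v,y\rangle\le-\frac12\frac d{dt'}\|W(t')-y\|^2+O(\gamma(t)^{1+e}).$$
Integrate over $[t/2,t]$ and over $[t,2t]$. The two integrals of $\gamma(t')-\gamma(t)$ have opposite signs and size $\asymp t\gamma(t)\to\infty$. The boundary terms are $O(\gamma^{2u})$. Therefore $|\langle v,Y\rangle|\lesssim\gamma^e$.

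*Step 3: improving the velocity bound.* Put $Z=\frac\zeta2\|\dot Y\|^2-\dot\gamma\langle v,Y\rangle$. Since $FY=-v+O(\|Y\|)$, (3.2) gives
$$\dot Z\le-\tfrac{1-c}2\gamma\|\dot Y\|^2+C\frac{\dot\gamma^2}{\gamma}\|Y\|^2+\ddot\gamma|\langle v,Y\rangle|\le-\kappa\gamma Z+O(\gamma^{3+\sigma+e}).$$
It follows that $\|\dot Y\|^2\lesssim\gamma^{2+\sigma+e}$. So (3.3) holds with $u$ replaced by $\min\{\frac{p+\sigma}2,u+\frac\sigma2\}$. After finitely many repetitions it holds with $u_*$, and (3.4) gives the assertion. □

The next theorem shows that there is no other relation between the two orders.

**Theorem 3.2.** *Fix $\mu>0$, $c\in(0,1)$, $\lambda\in(0,2\mu)$, $\alpha,\beta\in[0,1)$, and $a,s$ satisfying (2.3). Numbers $p,q\in[0,1]$ are the orders of a standard one-stage run and a standard two-stage run with these constants on some common problem if and only if*
$$q\ge\varphi(p)\quad\text{and}\quad p\ge\varphi(q).$$
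*The problem can be chosen with $\dim\mathcal H\le3$, $B=0$ and $f$ affine, so that all such runs have these orders, whatever their starting points.*

*Proof.* Necessity follows from Theorem 3.1 and the continuity of $\varphi$. The pairs with $p,q\ge\frac12$ are constructed in Proposition 4.3 below.

For $p=q<\frac12$, take $\mathcal H=\mathbb R$ and $f(x)=1+cx$. Let $A$ be a small positive multiple of $\operatorname{sgn}(x)\min\{|x|,1\}^{1/p}$, or of $\operatorname{sgn}(x)e^{-1/|x|}$ if $p=0$. Since $Rw_k=O(\gamma_k)$, both orders are at least $p$. A larger order would give $Rw_k=o(\gamma_k)$. Then $w_{k+1}-w_k\sim\gamma_k$, contradicting convergence.

It remains to treat unequal orders, the smaller being below $\frac12$. Our construction can assign the larger order to either scheme, so we relabel them to have $q<p$. The hypothesis then forces $s<1$, $m\ne1$ and $4q\ge3p+\sigma$. In particular, $\sigma<p<\frac23$ and $p\le2q$.

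*Step 1: two helices.* Let $\{\zeta_1,\zeta_2\}=\{1,m^{-\sigma}\}$, in either order. On $\mathbb R^3=\mathbb R\times\mathbb C$, take $f(x)=(1,0)+cx$. Put $\eta=\gamma^\sigma$ and $\tau(t)=\int_0^t\gamma\asymp1/\eta$. The function
$$\Pi(\tau)=\tau^{-1}+\sum_{n\ge1}\operatorname{sech}(\tau-2^n)\qquad(\tau\ge1)$$
is bounded and does not tend to zero. It satisfies $|\Pi'|+|\Pi''|\lesssim\Pi$ and $\int_\tau^{2\tau}\Pi\lesssim1$. For $0<\varepsilon<1$, define
$$\delta=\gamma^p\Pi(\tau),\qquad\omega=\varepsilon\gamma^{q-p},\qquad S(t)=\int_t^\infty\gamma\delta,\qquad\dot\psi=\gamma\omega.$$
Then $\omega\to\infty$ and
$$S\lesssim\gamma^p,\qquad\eta\gamma^p\lesssim\delta=o(\eta),\qquad\omega^4\delta\lesssim\varepsilon^4\eta,\qquad\gamma\omega^2\lesssim\gamma^{1-p}.\tag{3.5}$$
For a real number $\Lambda$ with the sign of $\zeta_2-\zeta_1$, set
$$V_1=i\Lambda\delta e^{i\psi},\quad V_2=\omega\delta e^{i\psi},\quad X_j=(S,V_j),\quad P_j=-\gamma FX_j-\zeta_j\dot X_j.$$
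The curves $X_1$ and $X_2$ tend to $0$ with orders exactly $p$ and $q$.

We will choose $|\Lambda|$ large, then $\varepsilon$ small, and finally restrict to $t\ge t_0$ with $t_0$ large. In particular $|V_j|\le\omega\delta$, and the constants in Steps 1 and 2 do not depend on $\Lambda$ or $\varepsilon$. Writing $P_j=(N_j,Q_j)$, we have
$$N_j=\gamma-(1-c)\gamma S+\zeta_j\gamma\delta,\qquad Q_j=-(\rho_j+i\zeta_j\gamma\omega)V_j,$$
where $\rho_j=(1-c)\gamma+\zeta_j\frac d{dt}\log|V_j|$. Thus $\rho_j=O(\gamma)$, $\dot\rho_j=O(\gamma^2)$, $\dot N_j\sim\dot\gamma$ and $\|P_j\|\sim\gamma$.

*Step 2: an interpolation inequality.* Let $t_0\le t\le t'$ and $j,l\in\{1,2\}$. Write $\Delta X=X_j(t)-X_l(t')$, and similarly for $P,N,Q,V$. Functions without an argument are evaluated at $t$. We claim that
$$\|\Delta P\|^2\le C\gamma^{1-p}\langle\Delta P,\Delta X\rangle.\tag{3.6}$$
Put $T=\tau(t')-\tau(t)$ and $D=(\gamma(t)-\gamma(t'))(S(t)-S(t'))$. Since $|\dot\gamma|\lesssim\gamma^{1-p}|\dot S|$, we have $(\gamma(t)-\gamma(t'))^2\lesssim\gamma^{1-p}D$. Moreover,
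$$\Delta N=(1+o(1))(\gamma(t)-\gamma(t'))+O(\gamma\delta),$$
and the last term is absent if $j=l$.

Suppose first that $T\ge1$. Then $\gamma(t)-\gamma(t')\gtrsim\gamma\eta$, which absorbs the term $O(\gamma\delta)$, and $D\gtrsim\gamma\eta(\delta(t)+\delta(t'))$. By (3.5), $|Q_j|\lesssim\gamma\sqrt{\eta\delta}$ and $|V_j|=o(\sqrt{\eta\delta})$. Since $\gamma$ and $\eta$ decrease, $|\Delta Q|^2\lesssim\gamma D$ and $|\Delta V|^2=o(D/\gamma)$. Thus $\langle\Delta P,\Delta X\rangle\ge D/2$, and (3.6) follows.

If $T\le1$, then $t'/t=1+o(1)$, $\delta(t')\asymp\delta$ and $D\asymp\gamma\eta\delta T^2$. Consider first $j=l$. Then $|\Delta V|\lesssim\omega^2\delta T$ and
$$\Delta Q=-(\rho_j+i\zeta_j\gamma\omega)\Delta V+O(\gamma\omega^2\delta T).$$
As $\langle i\Delta V,\Delta V\rangle=0$, we obtain
$$|\langle\Delta Q,\Delta V\rangle|\lesssim\gamma\omega^4\delta^2T^2\lesssim\varepsilon^4D,\qquad|\Delta Q|^2\lesssim\gamma\omega^2D.$$
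This proves (3.6) for small $\varepsilon$.

Finally, let $T\le1$ and $j\ne l$. Denote by $t_1,t_2\in\{t,t'\}$ the times on the first and second helices. Expanding gives
$$\langle\Delta Q,\Delta V\rangle=\big(\zeta_2\dot\psi(t_2)-\zeta_1\dot\psi(t_1)\big)\langle iV_2(t_2),V_1(t_1)\rangle+O(\gamma\omega^2\delta^2).$$
The first term is $H\cos(\psi(t')-\psi(t))$, with $H\asymp|\Lambda|\gamma\omega^2\delta^2$. The cosine is at least $1-C\omega^2T^2$. Hence
$$\langle\Delta P,\Delta X\rangle\ge(1-o(1)-C|\Lambda|\varepsilon^4)D+(|\Lambda|/C-C)\gamma\omega^2\delta^2.$$
Our choices make this at least $D/2+\gamma\omega^2\delta^2$. Since $\|\Delta P\|^2\lesssim\gamma^{1-p}D+\gamma^2\omega^4\delta^2$, (3.6) follows again.

*Step 3: extension to an operator.* Let $\Psi_0(P)=\|P\|^{-1/3}P$, with $\Psi_0(0)=0$. For $P\neq0$ and $\|P'\|\le\|P\|$,
$$\tfrac23\|P-P'\|^2\le\|P\|^{1/3}\langle\Psi_0P-\Psi_0P',P-P'\rangle\le2\|P-P'\|^2.\tag{3.7}$$
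The lower bound follows by integrating the derivative of $\Psi_0$. The upper bound follows by adding and subtracting $\|P\|^{-1/3}P'$.

Put $\Psi=\Psi_0+\frac\mu{m\lambda}Id$. Since $1-p>\frac13$, (3.6) and (3.7) show that the pairs $(P_j(t),X_j(t)-\Psi P_j(t))$, $t\ge t_0$, form a monotone set when $t_0$ is large. Extend it to a maximal monotone operator $\mathcal T$, and define
$$A=\frac1{m\lambda}(\mathcal T+\Psi)^{-1},\qquad B=0.$$
The sum $\mathcal T+\Psi$ is maximal monotone and $\frac\mu{m\lambda}$-strongly monotone. So $A$ is everywhere defined and $\mu$-inverse strongly monotone. By (3.7), $R=\lambda A$ satisfies (2.6). By construction, $mRX_j=P_j$.

The helix with $\zeta_j=1$ therefore solves (2.5) for the two-stage scheme. The other helix, evaluated at $m^{-1/s}t$, solves it for the one-stage scheme. By Lemma 2.4, each standard run stays within $O(\gamma^{2/3})$ of its helix. Thus $\overline x=0$, and the runs have orders $p$ and $q$, because both numbers are less than $\frac23$. □

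## 4. Applications

We now take $A=\nabla h$ and $B=0$, where $h$ is convex and $L$ is the least Lipschitz constant of $\nabla h$. Then $A$ is $1/L$-inverse strongly monotone by the Baillon–Haddad theorem [18]. This is the smooth case of the problem in [6, Section 4.1].

### 4.1. Convex minimization problems

In the examples below, the one-stage scheme evaluates $\nabla h$ close to a certain ray. The two-stage scheme evaluates it on both sides of that ray. We add a weak force in a third direction whose size depends on this angular position.

Write $x=(x^1,x^2,r)\in\mathbb R^3$. Fix $K\ge1$, $l_1=1$ and $l_2=\frac14$, and put
$$\xi_i(x)=\sqrt{(x^i+1/K)^2+r^2}-1/K,\qquad h_0=\tfrac12\sum_{i=1}^2l_i(\xi_i^+)^2.$$
Here $\xi_i^+=\max\{\xi_i,0\}$ is the distance to a solid cylinder. Let $n=|(\xi_1^+,\xi_2^+)|$ and, where $n>0$, let $\tau=(\xi_1^+/n)^2$. The ray $\xi_2=4\xi_1>0$ corresponds to $\tau=\frac1{17}$.

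Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $p,q\in[\frac12,1]$ and smooth $g_1,g_2:[0,1]\to[0,\infty)$, define
$$G=n^{1+p}g_1(\tau)+n^{1+q}g_2(\tau),\qquad E=r\chi(r^2/n)\chi(n)G,\qquad h=h_0-\varepsilon E,\tag{4.1}$$
with $G=E=0$ where $n=0$. Take $f(x)=(1,1,0)+cx$. In this section, constants in $O(\varepsilon)$ depend only on $\chi,g_1,g_2$, and $\varepsilon>0$ is small in terms of these constants.

**Lemma 4.1.** *The function $h$ is convex, $\frac54\le L\le\frac{15}8$, $\Omega=\{n=0\}$, and $\overline x=0$. It has quadratic growth: $h\ge\operatorname{dist}(\cdot,\Omega)^2/32$. Near $0$,*
$$\partial_ih=(1+O(\varepsilon))l_i\xi_i^+\quad(i=1,2),\qquad\partial_3h=K(1+O(\varepsilon))(\partial_1h+\partial_2h)r-\varepsilon G.\tag{4.2}$$

*Proof.* Regard $E$ as a function of $(\xi_1^+,\xi_2^+,r)$, and denote its partial derivatives by subscripts. For $n>0$ it is smooth in $((\xi_1^+)^2,(\xi_2^+)^2,r)$, and it vanishes unless $r^2\le2n\le4$. Differentiation gives
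$$|E|\le Cn^2,\quad|E_i|\le C\xi_i^+,\quad|E_r|\le Cn^{3/2},\quad|E_{ij}|\le C,\quad|E_{ir}|\le Cn^{1/2},\quad|E_{rr}|\le Cn.$$
In particular, $h$ is $C^1$.

Off the cylinder surfaces, differentiate twice in a direction $(d_1,d_2,d_3)$:
$$h_0''=\sum_{\xi_i>0}l_i\big((\xi_i')^2+\xi_i\xi_i''\big),\qquad\xi_i''=\frac{d_i^2+d_3^2-(\xi_i')^2}{\xi_i+1/K}\ge0.$$
If $0<n\le2$, choosing $i$ with $\xi_i\ge n/2$ gives $nd_3^2\le24h_0''$. The chain rule therefore yields $|E''|\le Ch_0''$, and so $\frac12h_0''\le h''\le\frac32h_0''$. A generic line meets the surfaces in finitely many points. By continuity, $h-\frac12h_0$ and $\frac32h_0-h$ are convex.

It follows that $h$ is convex, $L\le\frac32(l_1+l_2)=\frac{15}8$, $h\ge h_0/2$ and $\Omega=\{n=0\}$. Let $o=(-1/K,-1/K,0)$. For large $r$, we have $h(o+(0,0,r))=\frac58(r-1/K)^2$, so $L\ge\frac54$.

The point $o+(x-o)/(1+Kn)$ belongs to $\Omega$ and lies within $\sqrt2n$ of $x$. Since $h\ge n^2/16$, this proves quadratic growth. The vector $f(0)$ is normal to $\Omega$ at $0$, so $\overline x=0$.

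Finally, $E_r=G$ if $r^2\le n\le1$, while $|E_r-G|\le Cn|r|$ if $r^2>n$. The chain rule now gives (4.2). □

We will also use that $\|\nabla h\|\le Cn$ near $0$, and that there
$$\xi_i(\tilde x)-\xi_i(x)=\tilde x^i-x^i+O\big((\|x\|+\|\tilde x\|)\|\tilde x-x\|\big).\tag{4.3}$$

**Lemma 4.2.** *Consider a standard run with $\lambda\le\frac45$, and assume $s<1$ or $Ka>1$. Put $\bar\alpha=1-\alpha$ and $b_i=(1-\beta)\big(1-(1-\bar\alpha\lambda l_i)(1-\lambda l_i)\big)$. For large $k$,*
$$\xi_i(w_k)=(1+O(\varepsilon))\frac{\gamma_k}{b_i},\qquad\xi_i(z_k)=(1+O(\varepsilon))(1-\bar\alpha\lambda l_i)\frac{\gamma_k}{b_i}.\tag{4.4}$$
*Let $u\in[\frac12,1]$. If $G(w_k)+G(z_k)\lesssim\gamma_k^{1+u}$, then $\gamma_k\lesssim\|x_k\|\lesssim\gamma_k^u$. If $G(w_k)+G(z_k)\asymp\gamma_k^{1+u}$, then $\|x_k\|\asymp\gamma_k^u$.*

*Proof.* The run tends to $0$ by Theorem 2.1. Write $\xi_i^k,n_k,r_k$ for the values at $w_k$. Equations (2.2), (4.2) and (4.3) give
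$$\xi_i^{k+1}=\xi_i^k-b_{i,k}(\xi_i^k)^++\gamma_k+O\big((\|w_k\|+\gamma_k)(n_k+\gamma_k)\big).\tag{4.5}$$
Here $b_{i,k}=\bar\beta_k\big(1-(1-\bar\alpha_k\lambda l')(1-\lambda l'')\big)$ for some $l',l''=(1+O(\varepsilon))l_i$. Thus $b_{i,k}\le1$ and, eventually, $b_{i,k}=(1+O(\varepsilon))b_i$.

Taking positive parts and summing over $i$ shows that $n_k=O(\gamma_k)$, because $\gamma_{k+1}/\gamma_k\to1$. The remainder in (4.5) is therefore $o(\gamma_k)$. Since $\sum\gamma_k=\infty$, each $\xi_i^k$ becomes positive and stays positive. Dividing (4.5) by $\gamma_k$ and taking upper and lower limits proves the first formula of (4.4). The second follows from (4.2) and (4.3).

Consequently,
$$\bar\beta_k\lambda(\bar\alpha_k\partial_ih(w_k)+\partial_ih(z_k))=(1+O(\varepsilon))\gamma_k\qquad(i=1,2).$$
The third coordinate of (2.2) becomes
$$r_{k+1}=(1-\kappa_k\gamma_k)r_k+\varepsilon\lambda\bar\beta_k\big(\bar\alpha_kG(w_k)+G(z_k)\big)+O(\gamma_k^2),$$
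where $\kappa_k=1-c+2K(1+O(\varepsilon))\in[K,4K]$. The bracket is comparable to $G(w_k)+G(z_k)$, since $z_k=w_k$ in a one-stage run.

Lemma 2.3 gives $|r_k|\lesssim\gamma_k^u$. Under the two-sided hypothesis with $u<1$, it also gives $r_k\gtrsim\gamma_k^u$. Since $x^i=\xi_i+O(r^2)$ near $0$, we have $\|x_k\|\asymp|r_k|+\gamma_k$, which completes the proof. □

**Proposition 4.3.** *For the constants of Theorem 3.2 and any $p,q\in[\frac12,1]$, there is a convex minimization problem on $\mathbb R^3$ with $(1/\mu)$-Lipschitz gradient and quadratic growth on which all standard one-stage runs have error $\asymp\gamma_k^p$ and all standard two-stage runs have error $\asymp\gamma_k^q$.*

*Proof.* Use the objective $h/(4\mu)$, with $Ka>1$. This amounts to using $h$ with step size $\lambda/(4\mu)<\frac12$, which we again call $\lambda$.

Disregard the factors $1+O(\varepsilon)$ in (4.4) for a moment. The ratio $\xi_1/\xi_2$ is $\frac14$ for a one-stage run. For a two-stage run, put $t_i=1-\bar\alpha\lambda l_i$, so that $0<t_1<t_2$. The ratios at $w_k$ and $z_k$ are
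$$\frac14\cdot\frac{t_2+\bar\alpha}{t_1+\bar\alpha}>\frac14\qquad\text{and}\qquad\frac14\cdot\frac{t_1(t_2+\bar\alpha)}{t_2(t_1+\bar\alpha)}<\frac14.$$
Choose $0\le g_1\le1$ equal to $1$ near $\frac1{17}$ and to $0$ near the two values of $\tau$ given by these ratios. Put $g_2=1-g_1$, and then take $\varepsilon$ small.

By (4.4), eventually $G=n^{1+p}$ at the evaluation points of a one-stage run, and $G=n^{1+q}$ at those of a two-stage run. Lemma 4.2 gives the assertion. □

This completes the proof of Theorem 3.2. We next give a single problem that is slow for all parameters allowed in [6], however irregular or adaptive they are.

**Theorem 4.4.** *For every $a_0>0$ and $c\in(0,1)$, there are a convex function $h$ on $\mathbb R^3$, with $L$-Lipschitz gradient and quadratic growth, and an affine $c$-contraction $f$ with the following properties for all starting points.*

(a) *No run of (1.3) satisfying (i), (iii) and (iv), with $\mu=1/L$, has error $O(k^{-\varrho})$ for any $\varrho>\frac12$.*

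(b) *For standard runs with $\lambda\le1/L$, and with $s<1$ or $a\ge a_0$, the one-stage error is $\asymp\gamma_k$ and the two-stage error is $\asymp\sqrt{\gamma_k}$.*

*Proof.* Use (4.1) with $Ka_0>1$ and $G=n^{3/2}(\tau-\frac1{17})^2$. Write $n_k=n(w_k)$. We first show that every run tending to $0$ and satisfying (iii) and (iv) obeys
$$G(w_k)+G(z_k)\gtrsim n_k^{3/2}.\tag{4.6}$$
By (4.2) and (4.3),
$$\xi_i^+(z_k)=(1-t_i)^+\xi_i^+(w_k)+o(n_k),\qquad t_i=(1+O(\varepsilon))\bar\alpha_k\lambda_kl_i.$$
Eventually $\lambda_k\le\frac85$. So $(t_1,t_2)$ lies in a compact set on which $0<t_2\le\frac12$ and $t_1\ge2t_2$. Each corresponding diagonal map moves the nonzero points of the ray $\xi_2=4\xi_1$ off that ray. On the nonnegative quadrant, $G$ is continuous, homogeneous of degree $\frac32$, and positive off the ray. Compactness proves (4.6).

(a) Suppose that $\|x_k\|=O(k^{-\varrho})$ with $\varrho>\frac12$. The same bound holds for $w_k$ and $z_k$. The scheme reads
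$$x_{j+1}-x_j=(1-\gamma_j)\theta_j(x_j-x_{j-1})+u_j,$$
$$u_j=\gamma_j(f(x_j)-x_j)-(1-\gamma_j)\bar\beta_j\lambda_j\big(\bar\alpha_j\nabla h(w_j)+\nabla h(z_j)\big).$$
Solve for the increments and sum over $k\le j<2k$. This gives
$$\sum_{j=k}^{2k-1}\omega_ju_j=O(k^{-\varrho})\quad\text{with}\quad1\le\omega_j\le\frac1{1-\theta}.\tag{4.7}$$
Put $N=\sum_{j=k}^{2k-1}n_j$. The first coordinate of (4.7) yields
$$\sum_{j=k}^{2k-1}\gamma_j\lesssim N+k^{-\varrho}.$$
By (4.2) and (4.6), the third coordinate of $u_j$ is at least $n_j^{3/2}/C-C(n_j+\gamma_j)k^{-\varrho}$. Hence (4.7) and Hölder's inequality give
$$k^{-1/2}N^{3/2}\le\sum_{j=k}^{2k-1}n_j^{3/2}\lesssim(1+N)k^{-\varrho}.$$
Thus $N=O(k^{-(2\varrho-1)/3})$. Summing over dyadic values of $k$ gives $\sum\gamma_j<\infty$, contrary to (i).

(b) The two-stage assertion follows from (4.6) and Lemma 4.2. For a one-stage run, that lemma first gives $\|w_k\|=O(\gamma_k^{1/2})$. Let $e_k$ be the distance from $(\xi_1(w_k),\xi_2(w_k))$ to $(\gamma_k/\lambda)(1,4)$. For our choice of $G$, at $w_k$ we have
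$$|E_i|\le Cn_k|\tau-\tfrac1{17}|\le Ce_k,\qquad\partial_ih=l_i\xi_i-\varepsilon E_i+O(\gamma_k^2).$$
Using (2.2) and (4.3), we obtain
$$e_{k+1}\le\big(1-\lambda(\tfrac14-O(\varepsilon))\big)e_k+O(\gamma_k^{3/2}).$$
Hence $e_k=O(\gamma_k^{3/2})$ and $G(w_k)=O(\gamma_k^{5/2})$. Lemma 4.2 with $u=1$ gives $\|x_k\|\asymp\gamma_k$. □

### 4.2. The parameters of the published experiments

**Example 4.5.** The choices in [6, Example 4.4] are
$$f(x)=\frac x6,\qquad\alpha_k=\gamma_k=\frac1{100k+1},\qquad\beta_k=\frac1{k+1},\qquad\lambda_k=\frac1{L+1},$$
with $\theta_k\le\frac12$ and $\theta_k\|x_k-x_{k-1}\|\le(k+1)^{-2}$. These parameters are standard, with $s=1$ and $a=\frac1{100}$.

Apply Theorem 4.4 with $c=\frac16$ and $a_0=\frac1{100}$, and move the origin to the fixed point of $f$. From every starting point, (1.2) then has error $\asymp1/k$, while (1.3) has error $\asymp1/\sqrt k$. Up to constants, the second stage squares the number of iterations after which the error stays below a given tolerance.

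There is no conflict with [6, Table 1]. When the matrix in that experiment has full column rank, $\Gamma_\lambda$ is a strict contraction, and (2.2) shows that both errors are $O(\gamma_k)$.

## 5. Conclusions

For standard parameters satisfying (2.3), we have determined all pairs of orders that the one-stage and two-stage schemes can have on a common problem. The second stage can halve the order or double it, and Theorem 3.2 describes every intermediate possibility.

Theorem 4.4 shows that the convergence theorem of [6] cannot be strengthened to a claim of superiority over (1.2), even for smooth convex minimization with quadratic growth in three dimensions.

Two questions are not settled here. We have not classified the pairs of orders when $s=1$ and $a(1-c)\le1$, although Theorem 4.4 applies in that range. We also do not know whether the pairs obtained from the two helices can occur for gradient operators.
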